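# MINIMAX LEARNABILITY OF CONVOLUTIONAL NEURAL NETWORKS FOR INFINITE DIMENSIONAL INPUT UNDER LOW INTEGRABILITY AND SLOWLY INCREASING SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convolutional neural networks (CNNs) are often trained on inputs whose dimension exceeds the sample size. Okumoto and Suzuki proved that dilated CNNs learn mixed and anisotropic smooth functions of infinitely many variables at a polynomial rate. When smoothness is measured in $L^p$, their rate loses $v=(1/p-1/2)_+$ orders of the effective smoothness $a_*$. It also requires $a_*>v$ and polynomial growth of the coordinatewise smoothness. In this paper, we remove the loss and both requirements. We determine the minimax exponent for all $1\le p\le\infty$, allowing smoothness sequences that grow only slightly faster than $\log\log i$, and we show that least squares over dilated CNNs attains it. The exponent has four regimes. In the setting of Okumoto and Suzuki it equals $2a_*/(2a_*+1)$, and the risk of the CNN is within a factor $O((\log n)^6)$ of the minimax risk. In that setting, every linear estimator is polynomially slower when $p<2$.

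## 1 INTRODUCTION

Images, audio signals and texts have very many coordinates, and CNNs nevertheless learn from moderate samples of them. Nonparametric regression is one way to study this. For a fixed input dimension, deep ReLU networks are nearly minimax optimal on Hölder classes (Schmidt-Hieber, 2020) and on Besov classes (Suzuki, 2019; Suzuki & Nitanda, 2021). Besov classes with integrability $p<2$ are of particular interest. Their members can be rough on small sets, and a network that adapts to those sets outperforms kernel methods.

Okumoto & Suzuki (2022) extended the analysis to inputs in $[0,1]^\infty$, where coordinate $i$ has smoothness $a_i$. Let $a_*=\min_i a_i$ for mixed smoothness and $a_*=(\sum_i a_i^{-1})^{-1}$ for anisotropic smoothness. Their Theorems 10 and 14 bound the squared error of dilated CNNs with the exponent
$$\frac{2(a_*-v)}{2(a_*-v)+1},\qquad v=\Big(\frac1p-\frac12\Big)_+ .$$
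They assume that $a_*>v$, that $a_i=\Omega(\log i)$, and that the sorted sequence grows polynomially. Their network imitates a fixed Fourier truncation, so it does not exploit spatial adaptivity.

We replace the truncation by a nonlinear approximation whose constants do not depend on the number of variables. This gives the following results (see Table 1).

1. We find the minimax exponent for every $p$ and every $a_*>0$, assuming only $a_i/\log\log i\to\infty$. Least squares over dilated CNNs attains it (Theorem 7).
2. Under the assumptions of Okumoto & Suzuki (2022), the exponent improves to $2a_*/(2a_*+1)$, and the estimator is minimax optimal up to $(\log n)^6$ for both kinds of smoothness (Theorem 9).
3. For $p<2$, we prove a slower lower bound for all linear estimators (Theorem 11). When $a_*\ge1/p$, its exponent is exactly the earlier CNN exponent.

**Table 1:** Exponents of $1/n$ in the squared error. The quantities $w$ and $b$ are defined in (1). Every entry in the last column is minimax optimal.

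| Growth of sorted $a$ | Integrability | Okumoto & Suzuki (2022) | This work |
|---|---|---|---|
| polynomial | $p\ge2$ | $\frac{2a_*}{2a_*+1}$ | $\frac{2a_*}{2a_*+1}$ |
| polynomial | $p<2,\ a_*>v$ | $\frac{2(a_*-v)}{2(a_*-v)+1}$ | $\frac{2a_*}{2a_*+1}$ |
| polynomial | $p<2,\ a_*\le v$ | not covered | $pa_*$ |
| slower | any $p$ | not covered | $\min\{\frac{a_*}{a_*+w},(1-\frac wb)_+\}$ |

## 2 PROBLEM SETTING AND NOTATIONS

Let $\mathbb N_0^\infty$ and $\mathbb Z_0^\infty$ be the finitely supported sequences of nonnegative integers and of integers. Write $e_i$ for the $i$th unit sequence, $|s|=\sum_i s_i$, and $\bar p=\min\{p,2\}$. The norms $\|\cdot\|_p$ refer to the uniform product measure $\lambda^\infty$ on $[0,1]^\infty$. Constants, including those in $\lesssim$, may depend on the fixed parameters of the problem, but not on $n$ or on the target function.

### 2.1 Regression with infinite dimensional input

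We observe independent pairs $(X_i,y_i)_{i=1}^n$ with
$$y_i=f^\circ(X_i)+\xi_i,$$
where $X_i\sim P_X$ and $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$, with $\sigma>0$. We assume that $P_X$ has a bounded density with respect to $\lambda^\infty$. The risk of an estimator $\hat f$ is $\mathrm E\|\hat f-f^\circ\|_{L^2(P_X)}^2$.

### 2.2 Mixed and anisotropic smoothness

Put $\psi_0=1$, and for $l\ge1$ put $\psi_l(t)=\sqrt2\sin(2\pi lt)$ and $\psi_{-l}(t)=\sqrt2\cos(2\pi lt)$. The products $\psi_l(x)=\prod_i\psi_{l_i}(x_i)$, $l\in\mathbb Z_0^\infty$, form an orthonormal basis of $L^2(\lambda^\infty)$. For $s\in\mathbb N_0^\infty$, define the frequency block
$$V_s=\operatorname{span}\{\psi_l:\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}\text{ for all }i\}.$$
Its dimension is $D_s=2^{|s|}$. Let $\delta_s$ be the orthogonal projection onto $V_s$.

The next two definitions are from Okumoto & Suzuki (2022).

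**Definition 1 ($\gamma$-smooth class).** Let $p,\theta\in[1,\infty]$ and $B_f>0$. Let $\gamma:\mathbb N_0^\infty\to[0,\infty)$ be coordinatewise nondecreasing, with $\gamma(0)=0$. Set
$$\|f\|_{\mathcal F}=\big\|(2^{\gamma(s)}\|\delta_sf\|_p)_s\big\|_{\ell^\theta},\qquad \mathcal F=\{f:\|f\|_{\mathcal F}\le1,\ \|f\|_\infty\le B_f\}.$$

**Definition 2 (Two kinds of smoothness).** For a positive sequence $a=(a_i)$, not necessarily monotone, *mixed smoothness* is $\gamma(s)=\sum_ia_is_i$ and *anisotropic smoothness* is $\gamma(s)=\max_ia_is_i$.

**Assumption 3.** The smoothness is mixed or anisotropic, and $a_i/\log\log i\to\infty$. In the anisotropic case, $\sum_ia_i^{-1}<\infty$.

Let $a_{(1)}\le a_{(2)}\le\cdots$ be the sorted sequence. Recall that $a_*=a_{(1)}$ in the mixed case and $a_*=(\sum_ia_i^{-1})^{-1}$ in the anisotropic case. Define
$$w=\max\Big\{\frac12,\frac1p-a_*\Big\},\qquad b=\frac1\theta+\liminf_{j\to\infty}\frac{a_{(j)}}{\log_2j},\qquad \beta=\min\Big\{\frac{a_*}{a_*+w},\Big(1-\frac wb\Big)_+\Big\},\tag{1}$$
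with $w/\infty=0$ and $w/0=\infty$. Note that
$$\frac{a_*}{a_*+w}=\min\Big\{\frac{2a_*}{2a_*+1},\ pa_*\Big\}.$$
Polynomial growth gives $b=\infty$. So does anisotropic smoothness, because then $a_{(j)}\ge ja_*$.

Our benchmark is the minimax risk under the uniform design $P_X=\lambda^\infty$:
$$R_n=\inf_{\hat f}\sup_{f^\circ\in\mathcal F}\mathrm E\|\hat f-f^\circ\|_2^2 .$$

## 3 RELATION TO EXISTING WORK

The closest works are Okumoto & Suzuki (2022) and its successors. Takakura & Suzuki (2023) studied Transformers on $\gamma$-smooth classes with $p\ge2$. Nishimura & Suzuki (2024) studied dilated CNNs with infinite dimensional outputs, and obtained a minimax lower bound and a separation from linear estimators. Both assume polynomially growing smoothness. To our knowledge, this line of work has neither removed the shift $v$ nor treated $a_*\le v$.

In finite dimension, the gap between linear and nonlinear estimation for $p<2$ is classical (Donoho & Johnstone, 1998). Suzuki (2019), Suzuki & Nitanda (2021) and Yang & Fan (2026) obtained the nonlinear rates for networks under the analogue of $a_*>v$. Their constants depend on the dimension, whereas the number of relevant coordinates here grows with $n$, possibly polynomially. Changes of rate at low smoothness are also known in finite dimension (Birgé, 2014; Lepski, 2015).

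Hilbert spaces of functions of infinitely many variables were studied by Ingster & Stepanova (2011) and Dũng & Griebel (2016). The quantity $\liminf a_{(j)}/\log j$ is known to govern deterministic approximation in such spaces (Papageorgiou & Woźniakowski, 2010; Gnewuch et al., 2019). Formula (1) shows how it interacts with noise, integrability and boundedness.

Our proofs use several known ideas. Lemma 13 combines truncation with Maurey's sampling argument (Pisier, 1981). Sparse approximation of $L^1$-bounded trigonometric polynomials by shifted Dirichlet kernels appears in Temlyakov (2018). The selection of coordinates by dilated convolutions is due to Okumoto & Suzuki (2022). The lower bounds use Fano's inequality and the Kahane–Salem–Zygmund estimate for random polynomials (Kahane, 1985).

## 4 DEFINITION OF THE DILATED CONVOLUTIONAL NETWORKS

Let $\Phi(L,W,S,B)$ denote the fully connected ReLU networks with depth $L$, width at most $W$, and at most $S$ nonzero parameters, each bounded by $B$ in absolute value. A filter $F$ of width two with dilation $h$ acts on a multichannel sequence $Z$ by
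$$(\mathrm{Conv}_{h,F}Z)_{c,k}=\sum_{c'}\big(F_{c,c',1}Z_{c',k}+F_{c,c',2}Z_{c',k+h}\big).$$

We assume that $I(T)=\{i:\gamma(e_i)<T\}$ is finite for every $T$, as it is under Assumption 3. Put
$$L'_n=\big\lceil\log_2\max(\{2\}\cup I(\log_2n))\big\rceil,\qquad \ell_n=L_n'+(\log n)^2 .$$

**Definition 4 (Dilated CNN).** For integers $n\ge3$ and $M\ge1$, the class $\mathcal P_{n,M}$ consists of the functions
$$x\mapsto g\big((\mathrm{Conv}_{2^{L'_n-1},F_{L'_n}}\circ\cdots\circ\mathrm{Conv}_{2,F_2}\circ\mathrm{Conv}_{1,F_1}x)_{\cdot,1}\big),\qquad g\in\Phi(L,W,S,B),$$
clipped to $[-B_f,B_f]$. Here
$$L=\lceil c_0\log^2n\rceil,\quad W=\lceil c_0M\log n\rceil,\quad S=\lceil c_0M\ell_n\log n\rceil,\quad B=c_0n,$$
where $c_0$ is a sufficiently large constant depending only on $B_f$. Each convolution has $C'=\min\{\max(1,|I(\log_2n)|),\,M\lceil\log_2n\rceil\}$ output channels. Filter entries lie in $[-1,1]$, and at most $S$ of them are nonzero in total.

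This is the architecture of Okumoto & Suzuki (2022) with an added sparsity constraint on the filters. Under their assumptions, the filters have only polylogarithmically many entries, while our $M$ will grow polynomially. The added constraint is then inactive for large $n$.

## 5 APPROXIMATION AND ESTIMATION ERRORS OF DILATED CNNS

### 5.1 Error analysis for a general smoothness

We first assign to each block a cost, which adds the squared error to a price of $1/m$ for each term used.

**Definition 5 (Block cost).** Let $\Lambda_s=\prod_{i:s_i>0}2s_i$. For $m\ge2$ and $r\ge0$, put
$$e_m(s,r)=\begin{cases}\min\{D_s/m,\ r^{\bar p}(D_s/m)^{1-\bar p/2},\ r^2D_s^{2v}\}&(D_s\le m),\\ \Lambda_s\min\{r^{\bar p},\ r^2D_s^{2v}\}&(D_s>m).\end{cases}$$
Call a nonnegative family $(r_s)$ *admissible* if $\|(2^{\gamma(s)}r_s)_s\|_{\ell^\theta}\le1$. Define
$$E(m)=\min\Big\{1,\ \sup_{(r_s)\text{ admissible}}\sum_se_m(s,r_s)\Big\}.$$

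The block $s=0$ shows that $E(m)\ge1/m$. For $D_s\le m$, the three entries correspond to keeping the block, approximating it sparsely, and discarding it. A Fourier truncation has only the first and third options. The cost for $D_s>m$ reflects the clipping of the output.

**Theorem 6 (Approximation and estimation errors for a general $\gamma$).**

1. If $2\le m\le n$ and $M\ge6mE(m)$, then
$$\sup_{f\in\mathcal F}\ \inf_{f'\in\mathcal P_{n,M}}\|f-f'\|_2^2\lesssim E(m).$$
2. Suppose that $m_n:=n/(\ell_n\log n)^2\ge2$, and let $M=\lceil6m_nE(m_n)\rceil$. Let $\hat f$ minimize $\sum_i(y_i-f(X_i))^2$ over $f\in\mathcal P_{n,M}$. Then
$$\hat R_n:=\sup_{f^\circ\in\mathcal F}\mathrm E\|\hat f-f^\circ\|_{L^2(P_X)}^2\lesssim E(m_n).$$

Appendix B contains the proof. From now on, $\hat R_n$ always refers to this estimator.

### 5.2 Smoothness with slow increase

**Theorem 7 (Minimax exponent).** Under Assumption 3, for all $p,\theta\in[1,\infty]$,
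$$\hat R_n\le n^{-\beta+o(1)}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\beta .$$
The upper limit is a limit if $b\ge a_*+w$ or if $a_{(j)}/\log j$ converges.

The proof is in Appendix C. For $b>w$, the four regimes of $\beta$ are as follows.

| | $b\ge a_*+w$ | $w<b<a_*+w$ |
|---|---|---|
| $a_*\ge v$ | $\frac{2a_*}{2a_*+1}$ | $1-\frac1{2b}$ |
| $a_*<v$ | $pa_*$ | $1-\frac{1/p-a_*}{b}$ |

All four occur for mixed smoothness with $a_j=a_*+b\log_2j$ and $\theta=\infty$. In the second row, the hardest targets are bounded sums of very narrow bumps. In the second column, they involve polynomially many coordinates. If $b\le w$, no estimator has a polynomial rate.

The same proof improves the approximation rate. Suppose that $a_*>v$ and $b=\infty$. Theorem 6 with $m=n$ and $M=\lceil6nE(n)\rceil$ gives $L^2$ error $S^{-a_*+o(1)}$ with $O(S)$ nonzero parameters. The exponent in Okumoto & Suzuki (2022) is $a_*-v$.

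**Remark 8.** Assumption 3 cannot be relaxed to $a_i=\Omega(\log\log i)$. Take mixed smoothness with $\theta=1$ and $a_i=1+\frac14\log_2\log_2(i+1)$, for which (1) gives $1/2$. Let $k=\lceil n^{2/3}\rceil$. For small $c>0$, the functions $ck^{-1/4}\psi_1(x_i)$, $i<2^k$, belong to $\mathcal F$. The Kullback–Leibler divergences between the corresponding sample laws are at most $c^2k/\sigma^2$. Fano's inequality therefore gives $R_n\gtrsim n^{-1/3}$.

### 5.3 Optimality up to logarithmic factors

Subpolynomial factors are measured by
$$H(T)=\log_2(1+T)\quad\text{(mixed)},\qquad H(T)=\sum_i\log_2(1+T/a_i)\quad\text{(anisotropic)}.$$
In both cases $H$ is increasing and concave with $H(0)=0$, and hence subadditive. Moreover $\log T\lesssim H(T)=o(T)$, by dominated convergence in the anisotropic case. If $a_{(j)}\gtrsim j^q$ with $q>1$, then $H(T)=O(T^{1/q})$.

**Theorem 9 (Refined estimation error).** Suppose that Assumption 3 holds, $a_i=\Omega(\sqrt{\log i})$, and $b>a_*+w$. Then the following hold for some constant $C$.

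1. *Mixed smoothness:* $R_n\gtrsim n^{-\beta}(\log n)^{-C}$ and $\hat R_n\lesssim n^{-\beta}(\log n)^C$. If $v<a_{(1)}<a_{(2)}$, then
$$\hat R_n\lesssim\Big(\frac{(\log n)^6}{n}\Big)^{\frac{2a_*}{2a_*+1}}.$$
2. *Anisotropic smoothness:* $R_n\gtrsim n^{-\beta}2^{-CH(\log n)}$ and $\hat R_n\lesssim n^{-\beta}2^{CH(\log n)}$.
3. *Either smoothness:* if $a_*>v$ and $b=\infty$, then
$$\hat R_n\lesssim(\log n)^6R_n .$$

The proof is in Appendix D. Part 3 covers every parameter choice in Theorems 10 and 14 of Okumoto & Suzuki (2022). It compares $\hat R_n$ directly with $R_n$ because the anisotropic minimax risk need not be a power of $n$ up to logarithms.

**Proposition 10.** For anisotropic smoothness with $a_i=i^{13}$ and $p\le2\le\theta$, there is $c>0$ such that
$$R_n\gtrsim n^{-\frac{2a_*}{2a_*+1}}\exp\big(c(\log n)^{1/13}\big).$$

We prove this in Appendix E. Taking $p=\theta=2$ shows that the polylogarithmic factor stated in Theorem 10(2) of Okumoto & Suzuki (2022) cannot hold for all $a$, although the exponent there is unaffected. The reason is that the number of frequencies with $\gamma(s)\le T$ can exceed $2^{T/a_*}$ by more than any power of $T$.

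### 5.4 Comparison with linear estimators

An estimator is *linear* if it has the form $\sum_iy_i\varphi_i(\cdot\,;X_1,\dots,X_n)$. Kernel ridge regression with a fixed kernel and regularization parameter is an example. Let $R_n^{\rm lin}$ be the minimax risk over linear estimators under the uniform design.

**Theorem 11 (Lower bound for linear estimators).** Suppose that Assumption 3 holds and $p<2$. Put $a'=\max\{a_*-v,\ pa_*/2\}$. Then
$$R_n^{\rm lin}\gtrsim n^{-\frac{2a'}{2a'+1}}2^{-CH(\log n)}.$$

The proof is in Appendix F. If $pa_*\ge1$, then $a'=a_*-v$. Otherwise the exponent is $pa_*/(pa_*+1)$. In both cases the exponent is strictly smaller than $a_*/(a_*+w)$. Thus, whenever $p<2$ and $b\ge a_*+w$, the CNN beats all linear estimators by a power of $n$, even if they know $a$.

## 6 CONCLUSION

We determined the minimax exponent for bounded mixed and anisotropic smooth functions of infinitely many variables, and showed that least squares over dilated CNNs attains it. Low integrability leaves the exponent unchanged as long as $a_*\ge v$, and the exponent below that threshold is explicit. When $b\le a_*+w$, or when the smoothness is anisotropic with $a_*\le v$, our bounds match only up to subpolynomial factors. As in the earlier work, we assume exact minimization of the empirical risk and a network size chosen from the class parameters.

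---

# APPENDIX

## A PROPERTIES OF A FREQUENCY BLOCK

Let $G_0=1$, and for $j\ge1$ let $G_j(t)=\sum_{2^{j-1}\le|l|<2^j}e^{2\pi\mathrm ilt}$. With $K_s(x)=\prod_iG_{s_i}(x_i)$, we have
$$\delta_sf(x)=\int K_s(x-z)f(z)\,d\lambda^\infty(z).$$

**Lemma 12.**

(a) Every translate of $K_s$ is $D_s$ times a product of $|s|$ factors $\cos(\omega x_i+\varphi)$ with $|\omega|\le2\pi D_s$.

(b) We have $\|K_s\|_2^2=D_s$ and $\|K_s\|_1\le\Lambda_s$. Every orthonormal family $(\phi_j)$ in $V_s$ satisfies $\sum_j\phi_j^2\le D_s$ pointwise. Every $g\in V_s$ satisfies $\|g\|_2\le D_s^v\|g\|_{\bar p}$.

(c) There are $D_s2^{-|\operatorname{supp}s|}\ge D_s/\Lambda_s$ orthonormal translates of $D_s^{-1/2}K_s$, which we call *bumps*. A sum $F$ of $N$ distinct bumps with arbitrary signs satisfies
$$\|F\|_\infty\le\Lambda_sD_s^{1/2},\qquad\|F\|_p\le\Lambda_sN^{1/p}D_s^{-v}\quad(1\le p\le2).\tag{2}$$

*Proof.* Let $j\ge1$ and $\mu=2^{j-1}$. Factoring the geometric sum gives
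$$G_j(t)=2^j\cos(\pi(3\mu-1)t)\prod_{r=0}^{j-2}\cos(2^r\pi t),$$
which proves (a).

Summing the geometric series instead gives $|G_j(t)|\le\min\{2^j,1/|t|\}$ for $|t|\le1/2$. Hence $\|G_j\|_1\le2+2(j-1)\log2\le2j$. Parseval's identity gives $\|K_s\|_2^2=D_s$, and Bessel's inequality applied to $K_s(x-\cdot)$ gives the pointwise bound. In particular $\|g\|_\infty\le D_s^{1/2}\|g\|_2$. Inserting this in $\|g\|_2^2\le\|g\|_\infty^{2-\bar p}\|g\|_{\bar p}^{\bar p}$ completes (b).

For (c), translate each active coordinate by the points $z\in\{0,1/\mu,\dots,(\mu-1)/\mu\}$. The inner product of $G_j(\cdot-z)$ and $G_j(\cdot-z')$ is $G_j(z-z')$, which vanishes for $z\ne z'$. Moreover,
$$\sum_z|G_j(t-z)|\le2\Big(2^j+\sum_{1\le r\le\mu/2}\frac\mu r\Big)\le2j\,2^j .$$
Taking products gives the first bound in (2). For the second, use $\|F\|_1\le N\Lambda_sD_s^{-1/2}$ and $\|F\|_2=\sqrt N$ in Hölder's inequality
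$$\|F\|_p\le\|F\|_1^{2/p-1}\|F\|_2^{2-2/p}.\tag{3}$$
∎

## B PROOF OF THEOREM 6

An *atom* is a function $c\prod_k\cos(\omega_kx_{i_k}+\varphi_k)$ with at most $\log_2m$ factors, where $|c|\le B_fm$, $|\omega_k|\le2\pi m$ and $|\varphi_k|\le\pi$.

**Lemma 13.** Suppose that $D_s\le m$, and that $g\in V_s$ satisfies $\|g\|_{\bar p}\le r$ and $\|g\|_2\le B_f$. Then some $h\in V_s$ is a sum of $M_s\ge0$ atoms, in the variables of $\operatorname{supp}s$, with
$$\|g-h\|_2^2+M_s/m\le6e_m(s,r).$$

*Proof.* The Fourier expansion of $g$ has $D_s$ atoms and no error. The choice $h=0$ has squared error at most $r^2D_s^{2v}$. It remains to obtain the bound $6e$, where $e=r^{\bar p}\tau^{2-\bar p}$ and $\tau=\sqrt{D_s/m}$.

Let $g^+=g\mathbf 1_{\{|g|>\tau\}}$ and $g^-=g-g^+$. Then $g=\delta_sg^++\delta_sg^-$, and
$$\|\delta_sg^-\|_2^2\le\|g^-\|_2^2\le e,\qquad A:=\|g^+\|_1\le e/\tau .$$
If $A=0$, take $h=0$. Otherwise draw $Z$ with density $|g^+|/A$, and put $U=A\operatorname{sgn}(g(Z))K_s(\cdot-Z)$. Then
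$$\mathrm EU=\delta_sg^+,\qquad\|U\|_2^2=A^2D_s\le me^2 .$$

If $me\le1$, then $\|\delta_sg^+\|_2^2\le e$, and we take $h=0$. If $me>1$, average $M_s=\lceil me\rceil\le2me$ independent copies of $U$. The expected squared distance of this average from $\delta_sg^+$ is at most $me^2/M_s\le e$. Choose a realization $h$ satisfying this bound. Its summands are atoms by Lemma 12(a), since $A\le B_f$. In every case, $\|g-h\|_2^2\le4e$ and $M_s/m\le2e$. ∎

**Lemma 14.** For each $f\in\mathcal F$ there is a sum $h$ of at most $6mE(m)$ atoms, involving only coordinates in $I(\log_2m)$, whose clipped version $\bar h$ satisfies $\|f-\bar h\|_2^2\lesssim E(m)$.

*Proof.* If $E(m)=1$, take $h=0$. Otherwise let $g_s=\delta_sf$ and $r_s=\|g_s\|_p$, so that $\sum_se_m(s,r_s)\le E(m)$. Write $f=f_\le+f_>$, according to whether $D_s\le m$ or $D_s>m$.

*Small blocks.* For $D_s\le m$, take $h_s$ from Lemma 13. If $M_s\ge1$ and $\|g_s\|_2^2\le1/m$, replace $h_s$ by zero, which does not increase the cost. Let $h=\sum_sh_s$. Orthogonality of the blocks gives
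$$\|f_\le-h\|_2^2+\frac1m\sum_sM_s\le6E(m).$$
A block that is used satisfies $m^{-1/2}<\|g_s\|_2\le m^{1/2}2^{-\gamma(s)}$. Thus $\gamma(s)<\log_2m$, and $\operatorname{supp}s\subset I(\log_2m)$.

*Large blocks.* For $D_s>m$, split $g_s=g_s^++g_s^-$ as in Lemma 13, now at height $1$. We use $\min\{1,(x+y)^2\}\le2|x|+2y^2$, Young's convolution inequality and orthogonality. For any finite collection of such blocks, they give
$$\begin{aligned}\int\min\Big\{1,\Big(\sum_sg_s\Big)^2\Big\}&\le2\sum_s\|\delta_sg_s^+\|_1+2\sum_s\|\delta_sg_s^-\|_2^2\\&\le2\sum_s\Lambda_s\int\min\{|g_s|,g_s^2\}\le2\sum_se_m(s,r_s).\end{aligned}$$
Passing to the limit in $L^2$ yields $\int\min\{1,f_>^2\}\le2E(m)$.

Finally, $|f|\le B_f$ implies $|f-\bar h|^2\le2|f_\le-h|^2+2\min\{4B_f^2,f_>^2\}$. Integrating proves the lemma. ∎

**Lemma 15.** Let $m\le n$, and let $h$ be a sum of at most $\min\{M,6n\}$ atoms in the coordinates $I(\log_2n)$. Then some $f'\in\mathcal P_{n,M}$ satisfies $\|f'-\bar h\|_\infty\lesssim1/n$.

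*Proof.* At most $C'$ coordinates occur in $h$. Give each of them a channel. For coordinate $i$, write $i-1=\sum_{l=1}^{L'_n}\epsilon_l2^{l-1}$ in binary, and let layer $l$ shift its channel by $\epsilon_l2^{l-1}$. The first position of the output is then $x_i$. This uses at most $C'L_n'\le S$ nonzero filter entries, all equal to one.

For each $\varepsilon\in(0,1/2)$, there is a ReLU network of bounded width, bounded weights and depth $O(\log(1/\varepsilon))$ that multiplies two numbers in $[-1,1]$ with error at most $\varepsilon$. This is Proposition 3 of Yarotsky (2017), or Lemma A.2 of Schmidt-Hieber (2020) after an affine change of variables. We use it with $\varepsilon=16^{-J}$, where $J=\lceil5\log_2n\rceil$, and clip intermediate values to $[-1,1]$.

The argument $t$ of each cosine satisfies $|t|\le10n$. Put $z=2^{-J}t\in[-1,1]$. Approximate $\cos z$ by $1-z^2/2$, and then apply the doubling map $y\mapsto2y^2-1$ a total of $J$ times. The initial error is at most $z^4+\varepsilon$. One step turns an error $\Delta$ into at most $4\Delta+2\varepsilon$. The error in $\cos t$ is therefore at most
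$$4^J(z^4+2\varepsilon)=O(n^{-6}).$$

Each cosine needs bounded width and depth $O(\log^2n)$. Multiply the factors of each atom successively, and sum the atoms with their coefficients. The total error is $O(n^2\cdot n^{-6}\log n)$. The network has depth $O(\log^2n)$, width $O(M\log n)$, and $O(M\log^3n)$ nonzero parameters of size $O(n)$. ∎

Lemmas 14 and 15 prove part 1 of Theorem 6, because $E(m)\ge1/n$. For part 2 we use the following oracle inequality.

**Lemma 16 (Schmidt-Hieber, 2020, Lemma 4).** Suppose that $f^\circ$ and all members of a class $\mathcal G$ are bounded by $B_f$, and that $\mathcal G$ is covered by $\mathcal N\ge3$ sup-norm balls of radius $1/n$. Then a least squares estimator over $\mathcal G$ satisfies
$$\mathrm E\|\hat f-f^\circ\|_{L^2(P_X)}^2\le4\inf_{g\in\mathcal G}\|g-f^\circ\|_{L^2(P_X)}^2+C(B_f,\sigma)\frac{\log\mathcal N}n .$$

The cited result allows any design on a finite dimensional cube and has unit noise variance. It transfers to our setting by a Borel isomorphism and rescaling.

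In $\mathcal P_{n,M}$, put $\Gamma=2(W+1)B$. Each layer is $\Gamma$-Lipschitz in the sup norm, and the output of the $l$th layer is bounded by $\Gamma^l$. Changing every parameter by at most $\delta$, one layer at a time, thus changes the output by at most $\delta(L+L_n')\Gamma^{L+L_n'}$.

There are $n^{O(1)}$ parameter positions, of which at most $2S$ are nonzero. Choosing these positions and discretizing their values gives
$$\log\mathcal N\lesssim S(L+L_n')\log n\lesssim M(\ell_n\log n)^2 .$$
Hence $n^{-1}\log\mathcal N\lesssim M/m_n\le7E(m_n)$. Lemma 16, part 1 and the bounded density of $P_X$ now prove part 2. ∎

## C PROOF OF THEOREM 7

### C.1 Upper bound

**Lemma 17.** If $1/b<u\le2$, then uniformly over admissible $(r_s)$ and $k\ge0$,
$$\sum_{|s|=k}\Lambda_sr_s^u\lesssim2^{CH(k)-ua_*k}.$$
For mixed smoothness with $a_{(1)}<a_{(2)}$, we also have $\sum_{|s|=k}r_s^u\lesssim2^{-ua_*k}$.

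*Proof for mixed smoothness.* Let $1/t=(1-u/\theta)_+$. Hölder's inequality bounds the first sum by
$$2^{-ua_*k}\Big\|\big(\Lambda_s2^{-u\sum_i(a_i-a_*)s_i}\big)_{|s|=k}\Big\|_{\ell^t}.$$
The entries factor over the coordinates. Enlarging the index set to $\{s:\max_is_i\le k\}$ bounds the norm by a product of one dimensional norms.

Each of the finitely many coordinates with $a_i=a_*$ contributes at most $(k+1)^2$. Every other coordinate contributes at most
$$\big\|\big(1,(2j\,2^{-u(a_i-a_*)j})_{j\ge1}\big)\big\|_{\ell^t}<\infty .$$
If $t=\infty$, all but finitely many of these factors equal one. If $t<\infty$, they are $1+O(2^{-uta_i})$. Their product then converges, because
$$\frac1{ut}=\frac1u-\frac1\theta<\liminf_j\frac{a_{(j)}}{\log_2j}.$$

For the second assertion, omit $\Lambda_s$. The entry of $s$ at the unique minimizing coordinate is determined by $k$ and the other entries, so that coordinate contributes no factor.

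*Proof for anisotropic smoothness.* If $\gamma(s)\le T$, then $s_i\le T/a_i$ for all $i$. There are at most $2^{H(T)}$ such blocks. Each has $\Lambda_s\le4^{H(T)}$, since $2j\le(1+j)^2$. Also $\gamma(s)\ge a_*|s|$ and $r_s\le2^{-\gamma(s)}$. The sum is therefore at most
$$\sum_{j\ge0}8^{H(a_*k+j+1)}2^{-u(a_*k+j)}\lesssim8^{H(a_*k)}2^{-ua_*k},$$
by subadditivity and $H(j)=o(j)$. ∎

Weighted geometric means of the entries in Definition 5 give
$$e_m(s,r)\le\begin{cases}r^uD_s^{(u/\bar p-1)_+}(D_s/m)^{1-u/2}&(D_s\le m,\ 0<u\le2),\\ \Lambda_sr^uD_s^{u/\bar p-1}&(D_s>m,\ \bar p\le u\le2).\end{cases}\tag{4}$$

The upper bound is trivial when $\beta=0$, so assume $b>w$. Choose $u>1/b$ with $1/(a_*+w)\le u<1/w$, and put $\beta'=1-uw>0$. Define
$$\rho(u)=ua_*-(u/\bar p-1)_+=\min\{ua_*,\ 1-u(1/\bar p-a_*)\}.$$
Then $\rho(u)\ge\beta'$ and $1-u/2\ge\beta'$. For $2^k\le m$, Lemma 17 and (4) give
$$\sum_{|s|=k}e_m(s,r_s)\lesssim2^{CH(k)}2^{-k\beta'}(2^k/m)^{\beta'}=2^{CH(k)}m^{-\beta'}.$$

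For $2^k>m$, use (4) with $u'=\max\{u,\bar p\}$. We have $\rho(u')\ge\beta'$, because $\rho(\bar p)=\bar pa_*\ge ua_*$ when $u<\bar p$. The sum at level $k$ is thus $O(2^{CH(k)-k\beta'})$. Summing over $k$, and using subadditivity and $H(k)=o(k)$, we obtain
$$E(m)\lesssim m^{-(1-uw)}2^{CH(\log m)}.\tag{5}$$

Letting $u$ decrease to $\max\{1/b,1/(a_*+w)\}$ shows that $E(m)\le m^{-\beta+o(1)}$. Assumption 3 gives $L_n'=n^{o(1)}$, so $m_n=n^{1-o(1)}$. Theorem 6 now yields $\hat R_n\le n^{-\beta+o(1)}$. Applied to the uniform design, this also bounds $R_n$.

### C.2 Lower bound

For functions $\phi_1,\dots,\phi_N$, write $F_\omega=\sum_j\omega_j\phi_j$, where $\omega$ is uniform on $\{-1,1\}^N$.

**Lemma 18.** Let the $\phi_j$ be orthonormal, with $N$ larger than an absolute constant. If $\max\{\|F_\omega\|_{\mathcal F},\|F_\omega\|_\infty\}\le A$ with probability at least $1/2$, then
$$R_n\gtrsim N/\max\{n,A^2\}.$$

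*Proof.* By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sign vectors. We can therefore choose at least $e^{N/8}/2$ vectors that satisfy the norm bound and have mutual distances at least $N/4$.

Put $\varepsilon^2=c^2/\max\{n,A^2\}$, with $c\le\min\{1,B_f\}$. The corresponding functions $\varepsilon F_\omega$ lie in $\mathcal F$, and their squared distances lie in $[\varepsilon^2N,4\varepsilon^2N]$. The Kullback–Leibler divergences between the sample laws are at most $2c^2N/\sigma^2$. For small $c$, Fano's inequality gives $R_n\gtrsim\varepsilon^2N$. ∎

**Lemma 19 (Kahane–Salem–Zygmund).** Let the $\phi_j$ be real trigonometric polynomials in $d\ge1$ variables, of degree at most $Q\ge1$ in each variable, with $\sum_j\phi_j^2\le V$ pointwise. With probability at least $1-\delta$,
$$\|F_\omega\|_\infty^2\le8V\{d\log(8dQ)+\log(2/\delta)\}.$$

*Proof.* Bernstein's inequality gives $\|\partial_iF_\omega\|_\infty\le2\pi Q\|F_\omega\|_\infty$. Hence $\|F_\omega\|_\infty$ is at most twice the maximum of $|F_\omega|$ on a periodic grid with $\lceil2\pi dQ\rceil$ points per axis. Apply Hoeffding's inequality at each grid point and take a union bound. ∎

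Write $x\lessapprox y$ for $x\lesssim2^{CH(\log n)}y$, and $x\approx y$ if this holds in both directions. Since $R_n$ is invariant under permutations of the coordinates, we may assume that $a$ is sorted.

Define a block $s(k)$ by $s(k)=ke_1$ in the mixed case and by $s(k)_i=\lfloor a_*k/a_i\rfloor$ in the anisotropic case. In the latter case,
$$0\le k-|s(k)|\le\sum_i\min\{1,a_*k/a_i\}\le H(a_*k).$$
Thus, in both cases and for $k=O(\log n)$,
$$\gamma(s(k))\le a_*k,\qquad D_{s(k)}\approx2^k,\qquad\Lambda_{s(k)}\approx1.\tag{6}$$

**The first term of $\beta$.** Suppose first that $w=1/2$. Take $k=\lfloor\log_2n/(2a_*+1)\rfloor$ and an orthonormal basis of $V_{s(k)}$. By Lemmas 12(b) and 19, with probability at least $1/2$,
$$\|F_\omega\|_\infty\lessapprox2^{k/2},\qquad\|F_\omega\|_{\mathcal F}\lessapprox2^{k(a_*+1/2)}\le\sqrt n .$$
Here $N\approx n^{1/(2a_*+1)}$.

If $w>1/2$, then $p<2$ and $0<pa_*<1$. Take $k=\lfloor\log_2n\rfloor$ and $N=\lceil n^{1-pa_*}\rceil$ bumps in $V_{s(k)}$. There are enough of them for large $n$, by (6). By (2),
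$$\|F_\omega\|_\infty\lessapprox\sqrt n,\qquad\|F_\omega\|_{\mathcal F}\lessapprox n^{a_*-v}N^{1/p}\lessapprox\sqrt n .$$
In both cases, Lemma 18 gives
$$R_n\gtrsim n^{-a_*/(a_*+w)}2^{-CH(\log n)}.\tag{7}$$

**The second term of $\beta$.** Only mixed smoothness with $b<\infty$ remains. Put $\kappa=b-1/\theta$ and fix an integer $t\ge1$. Let $d\to\infty$ along a sequence on which $a_d/\log_2d\to\kappa$.

Enumerate the $t$-element subsets of $\{2,\dots,d\}$ as $A_1,\dots,A_N$, so that $N\asymp d^t$. Put $\chi_j=\prod_{i\in A_j}\psi_1(x_i)$. These functions are orthonormal and bounded by $2^{t/2}$. They lie in distinct blocks, each with $2^{\gamma(s)}\le2^{ta_d}=N^{\kappa+o(1)}$. Set
$$\alpha=\max\{1,b/w\},\qquad n=\lceil4N^\alpha\rceil,$$
so that $N^b\le n^w$.

If $w=1/2$, take $\phi_j=\chi_j$. Then $\|F_\omega\|_{\mathcal F}\le N^{b+o(1)}\le n^{1/2+o(1)}$.

If $w>1/2$, let $k=\lfloor\log_2n\rfloor$, and obtain the $\phi_j$ by multiplying the $\chi_j$ by distinct bumps of $V_{ke_1}$. There are $2^{k-1}\ge N$ such bumps. Applying (2) to each bump gives
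$$\|F_\omega\|_{\mathcal F}\le N^{b+o(1)}n^{a_*-v}\le n^{w+a_*-v+o(1)}=n^{1/2+o(1)}.$$

In both cases $\sum_j\phi_j^2\lesssim n$, where the second case uses Lemma 12(b). Lemma 19 gives $\|F_\omega\|_\infty^2\lesssim nd\log n\le n^{1+1/t+o(1)}$ with probability at least $1/2$. By Lemma 18,
$$R_n\ge n^{-(1-1/\alpha)-1/t-o(1)}$$
along our sequence of sample sizes.

Here $1-1/\alpha=(1-w/b)_+$, and $t$ is arbitrary. Together with (7) and Section C.1, this identifies the upper limit. If $b\ge a_*+w$, then (7) already gives the limit. If $a_d/\log d$ converges, every large $d$ may be used. Consecutive sample sizes then have bounded ratio, and monotonicity of $R_n$ extends the bound to all $n$. ∎

## D PROOF OF THEOREM 9

The condition $a_i=\Omega(\sqrt{\log i})$ gives $L_n'=O(\log^2n)$. Hence $m:=m_n\asymp n/(\log n)^6$.

**Parts 1 and 2.** Since $b>a_*+w$, we may take $u=1/(a_*+w)$ in (5). Together with (7) and Theorem 6, this proves all assertions of these parts except the displayed bound in part 1.

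For the rest of this appendix, assume $a_*>v$. Then $\beta=2a_*/(2a_*+1)$, and $u_*:=1/(a_*+1/2)$ lies in $(1/b,\bar p)$. For $1/b<u\le\bar p$, Lemma 17 gives
$$\sum_{|s|=k}r_s^u(D_s/m)^{1-u/2}\lesssim2^{CH(k)}m^{-\beta}\Big(\frac{2^k}{m^{1-\beta}}\Big)^{1-u/u_*}.\tag{8}$$
It also gives
$$\sum_{D_s>m}e_m(s,r_s)\le m^{-\bar pa_*+o(1)},\qquad\text{where }\bar pa_*>u_*a_*=\beta.\tag{9}$$

For mixed smoothness with $a_{(1)}<a_{(2)}$, the factor $2^{CH(k)}$ in (8) can be omitted. Use (4) and (8) with a fixed $u\in(1/b,u_*)$ when $2^k\le m^{1-\beta}$, and with $u=\bar p$ when $m^{1-\beta}<2^k\le m$. Both resulting series are geometric. With (9), we get $E(m)\lesssim m^{-\beta}$, which completes part 1.

**Part 3.** It suffices to prove $R_n\gtrsim mE(m)/n$. We do so by turning a nearly extremal family $(r_s)$ into a family of target functions.

*Step 1: selecting the blocks.* Theorem 6 and (7) give $E(m)\ge m^{-\beta-o(1)}$. Choose an admissible family with $\sum_se_m(s,r_s)\ge E(m)/2$. For $D_s\le m$, put $\zeta_s=\min\{1,r_s\sqrt{m/D_s}\}$. For $0<u\le\bar p$,
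$$e_m(s,r_s)\le\zeta_s^{\bar p}D_s/m\le\zeta_s^{\bar p-u}r_s^u(D_s/m)^{1-u/2}.\tag{10}$$

Let $c_1=(1-\beta)/2$. There is a finite nonempty set $I_0$ such that $\sum_{i\notin I_0}s_i\le c_1\gamma(s)/2$ for every $s$. In the mixed case, it suffices that $a_i\ge2/c_1$ outside $I_0$. In the anisotropic case, it suffices that $\sum_{i\notin I_0}a_i^{-1}\le c_1/2$. Set
$$c_2=\frac{c_1}{2|I_0|},\qquad\epsilon=\frac{\min\{c_2,\beta\}}4,\qquad\mathcal S=\{s:m^{c_1}\le D_s\le m,\ \zeta_s\ge m^{-\epsilon}\}.$$

The blocks outside $\mathcal S$ have total cost $o(E(m))$:

- Those with $D_s>m$ are covered by (9).
- Those with $D_s<m^{c_1}$ cost at most $m^{-\beta-c_1/2+o(1)}$. This follows from (8) and (10) with $u=u_*/2$, which is allowed because $b=\infty$.
- Those with $D_s\le m$ and $\zeta_s<m^{-\epsilon}$ cost at most $m^{-\beta-\epsilon(\bar p-u_*)+o(1)}$, by the same inequalities with $u=u_*$.

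Using $u=u_*$ once more for the upper bound, we obtain, for large $n$,
$$\frac{mE(m)}4\le\sum_{s\in\mathcal S}\zeta_s^{\bar p}D_s\le m^{1-\beta+o(1)},\qquad\sum_{s\in\mathcal S}D_s\le m^{1-\beta/2+o(1)}.\tag{11}$$

For $s\in\mathcal S$ we have $2^{-\gamma(s)}\ge r_s\ge m^{-1/2-\epsilon}$, so $\gamma(s)<\log_2m$. Since $|s|\ge c_1\log_2m$, some $i=i(s)\in I_0$ has $j:=s_i\ge c_2\log_2m$. Consequently $J_s:=\lfloor\zeta_s^{\bar p}2^{j-1}\rfloor\ge1$ for large $n$.

*Step 2: an orthonormal family.* For each $s\in\mathcal S$, choose $J_s$ orthonormal functions in $V_{je_i}$. Use bumps if $p\le2$, and trigonometric basis functions if $p>2$. Multiply each of them by all $D_s2^{-j}$ basis functions of $V_{s-je_i}$. This gives $N_s=J_sD_s2^{-j}$ orthonormal functions in $V_s$, where
$$\zeta_s^{\bar p}D_s/4\le N_s\le\zeta_s^{\bar p}D_s .$$
Let $F_s$ be their sum with independent random signs, and let $F=\sum_{s\in\mathcal S}F_s$. By (11), the total number of functions is $N\ge mE(m)/16$, which tends to infinity.

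*Step 3: the norms.* If $p\le2$, apply the Cauchy–Schwarz inequality in the variables other than $x_i$ to get
$$\|F_s\|_1\le J_s\cdot2j\,2^{-j/2}\cdot(D_s2^{-j})^{1/2}=2jN_sD_s^{-1/2}.$$
By (3),
$$\|F_s\|_p\le2jN_s^{1/p}D_s^{-v}\le2j\zeta_sD_s^{1/2}\le2r_s\sqrt m\log_2m .$$

If $p>2$, the squares of the functions chosen in $V_s$ sum to at most $2N_s\le2r_s^2m$. They involve at most $\log_2m$ variables and have degree at most $m$. By (11), $|\mathcal S|\le m$. Lemma 19 with $\delta=1/(4m)$ therefore shows that, with probability at least $3/4$, we have $\|F_s\|_\infty\lesssim r_s\sqrt m\log m$ for all $s\in\mathcal S$.

In either case, admissibility gives $\|F\|_{\mathcal F}\lesssim\sqrt m\log m\lesssim\sqrt n$ with probability at least $3/4$.

The function $F$ involves only the coordinates in $I(\log_2m)$. There are $m^{o(1)}$ of them, because $b=\infty$. Lemma 12(b), Lemma 19 and (11) give $\|F\|_\infty^2\le m^{1-\beta/2+o(1)}\le n$ with probability at least $3/4$.

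Lemma 18 now yields $R_n\gtrsim N/n\gtrsim mE(m)/n$. Hence $\hat R_n\lesssim E(m)\lesssim(\log n)^6R_n$. ∎

## E PROOF OF PROPOSITION 10

Put $q=13$. The blocks with $\gamma(s)\le T$ contain
$$N(T)=\prod_i\big(2^{\lfloor T/i^q\rfloor+1}-1\big)$$
basis functions. Since $2^{j+1}-1\ge\frac32\,2^j$ for $j\ge1$,
$$\log_2N(T)\ge\frac T{a_*}-\sum_i\{T/i^q\}+\lfloor T^{1/q}\rfloor\log_2\frac32,$$
where braces denote the fractional part.

The function $x\mapsto\{x^{-q}\}$ is bounded and almost everywhere continuous, and it is decreasing and integrable on $(1,\infty)$. Its Riemann sums therefore converge, and
$$T^{-1/q}\sum_i\{T/i^q\}\longrightarrow\frac1{q-1}+\int_1^\infty\{y\}\frac{y^{-1-1/q}}q\,dy\le\frac1{12}+\frac12 .$$
The last inequality holds because the probability density in the integral is decreasing, while $\{y\}$ increases on each unit interval. Since $7/12<\log_2(3/2)$, there is $c>0$ such that, for large $T$,
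$$N(T)\ge N:=\lfloor2^{T/a_*+cT^{1/q}}\rfloor .$$

Define $T$ by $n=2^{(2+1/a_*)T+cT^{1/q}}$, and choose $N$ of these basis functions. Since $p\le2\le\theta$, we have $\|F_\omega\|_{\mathcal F}\le2^T\sqrt N\le\sqrt n$. The functions involve at most $T^{1/q}$ variables, so their squares sum to at most $2^{T^{1/q}}N$. Lemma 19 gives $\|F_\omega\|_\infty^2\le2^{o(T)}N\le n$ with probability at least $1/2$. By Lemma 18,
$$R_n\gtrsim N/n\asymp4^{-T}=\big(n^{-1}2^{cT^{1/q}}\big)^{\frac{2a_*}{2a_*+1}}.$$
The claim follows because $T\asymp\log n$. ∎

## F PROOF OF THEOREM 11

Let $k=\lfloor\log_2n/(2a'+1)\rfloor$. Let $\phi_1,\dots,\phi_N$ be all the bumps of the block $V_{s(k)}$ from Section C.2, so that $N\approx2^k$. Put $J=\lceil2^{k(1-pa_*)_+}\rceil$, which is at most $N$ for large $n$.

By (2) and (6), there is $\varepsilon\approx2^{-k\max\{1/2,\,a_*-v\}}$ such that $\varepsilon$ times any signed sum of $J$ distinct bumps belongs to $\mathcal F$. Checking the cases $pa_*\le1$ and $pa_*>1$ gives $J\varepsilon^2\approx2^{-2a'k}$.

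Consider a linear estimator with worst-case risk $R<\infty$, and put $z_j=(\langle\varphi_i,\phi_j\rangle)_{i=1}^n\in\mathbb R^n$. Its risk at $f^\circ=0$ shows that $\sigma^2\sum_j\mathrm E|z_j|^2\le R$. Hence there is a set $\mathcal J$ of $J$ indices on which the average of $\mathrm E|z_j|^2$ is at most $R/(\sigma^2N)$.

Take $f^\circ=\varepsilon\sum_{j\in\mathcal J}\omega_j\phi_j$ with independent random signs. Average over the signs and the sample. For $j\in\mathcal J$, the Cauchy–Schwarz inequality gives
$$\mathrm E[\omega_j\langle\hat f,\phi_j\rangle]=\varepsilon\,\mathrm E\sum_{i=1}^nz_{j,i}\phi_j(X_i)\le\varepsilon\sqrt{n\,\mathrm E|z_j|^2}.$$
By the inequalities of Bessel and Jensen,
$$R\ge\sum_{j\in\mathcal J}\mathrm E\big(\varepsilon-\omega_j\langle\hat f,\phi_j\rangle\big)^2\ge J\varepsilon^2\Big(1-\sqrt{\frac{nR}{\sigma^2N}}\Big)_+^2 .$$
Therefore
$$R\ge\frac14\min\Big\{J\varepsilon^2,\ \frac{\sigma^2N}n\Big\}\approx n^{-\frac{2a'}{2a'+1}},$$
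which is the assertion. ∎
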